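# THE CONDITIONING OF RANDOM SUBDICTIONARIES, ONE COLUMN AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a matrix with $N$ unit-norm columns and coherence $\mu$. A theorem of Tropp states that, for $s\ge1$, a uniformly random set of $m$ columns is well conditioned, except with probability $m^{-s}$, provided that $\mu^2ms\log(m+1)$ and $m\|\Phi\|^2/N$ are small. This paper gives a short, self-contained proof with better constants. The idea is to start from the whole dictionary and discard one random column at a time. Each deletion shrinks the trace moments of the hollow Gram matrix by a predictable amount, and a single induction completes the estimate. The argument uses no decoupling, symmetrization, or matrix concentration inequality. It also recovers Tropp's bounds for unit-norm tight frames and for pairs of orthonormal bases.

## 1. INTRODUCTION

In sparse approximation, one writes a signal as a combination of a few columns from a *dictionary*, which is a $d\times N$ complex matrix $\Phi$ with unit-norm columns $\varphi_1,\dots,\varphi_N$. Stable recovery of the coefficients requires that the participating columns form a well-conditioned matrix $X$. A convenient measure is the spectral norm $\|X^*X-I\|$, the largest distance from an eigenvalue of $X^*X$ to one.

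The simplest estimate involves the *coherence*
$$\mu=\max_{j\ne k}|\langle\varphi_j,\varphi_k\rangle| .$$
If $X$ has $m$ columns, Gershgorin's theorem gives $\|X^*X-I\|\le(m-1)\mu$. When $N\ge2d$, the coherence is at least $(2d)^{-1/2}$, so this estimate certifies only about $\sqrt d$ columns. Tropp showed that a random selection can be far larger. Here is the main theorem of his paper [Tro08a, Thm. B].

**Proposition 1 (Tropp).** *There is an absolute constant $c>0$ with the following property. Let $X$ consist of $m$ columns drawn uniformly without replacement from a dictionary $\Phi$, and let $s\ge1$. If*
$$\sqrt{\mu^2ms\log(m+1)}+\frac mN\|\Phi\|^2\le c\delta,$$
*then $\mathbb P\{\|X^*X-I\|\ge\delta\}\le m^{-s}$.*

The version with $s$ outside the radical follows, because $s\ge1$. Observe that the logarithm involves the sample size $m$ rather than $N$.

### 1.1. Contributions

We prove Proposition 1 using the spectral theorem, the scalar inequalities of Hölder and Markov, and the convexity of a polynomial.

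The mechanism is easy to describe. Deleting a random row and the matching column from a $k\times k$ Hermitian matrix multiplies the trace of its $2p$th power by $1-2p/k$ on average, up to correction terms. This factor is close to $((k-1)/k)^{2p}$, so the passage from $N$ columns to $m$ columns produces $(m/N)^{2p}$. That accounts for the spectral norm term in Proposition 1. When the diagonal is zero, the corrections are controlled by column norms, and they account for the coherence term.

### 1.2. Outline

Section 2 states the results, and Section 3 reviews earlier proofs. Section 4 presents two tools. Section 5 treats general dictionaries, and Section 6 treats pairs of bases. Section 7 proves the deletion lemma.

The complete proof of the main theorem consists of Section 5.1, the first paragraph of Section 5.2, and part (a) of Section 7. The remaining arguments concern refinements and companion results.

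## 2. BACKGROUND AND MAJOR RESULTS

### 2.1. Notation

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Logarithms are natural unless a base is shown. A *subdictionary* is a column submatrix of $\Phi$. Random subsets, subdictionaries, and principal submatrices are always uniform among those of the stated size. The letter $p$ denotes a positive integer.

### 2.2. Results for incoherent dictionaries

The first statement is the main theorem.

**Theorem A.** *Let $X$ be a random $m$-column subdictionary of a dictionary $\Phi$, and let $s\ge1$. If*
$$7\sqrt{\mu^2ms\log m}+\frac{2m}N\|\Phi\|^2\le\delta,$$
*then $\mathbb P\{\|X^*X-I\|\ge\delta\}\le m^{-s}$.*

Proposition 1 follows with $c=1/7$. Theorem A also contains Tropp's explicit version [Tro08a, Thm. 12], which obtains the probability bound $(m/2)^{-s}$ for $m\ge4$ under the hypothesis
$$12\sqrt{\mu^2ms\log(m/2+1)}+\frac{2m}N\|\Phi\|^2\le e^{-1/4}\delta .$$
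Indeed, $\log m\le2\log(m/2+1)$ and $7\sqrt2<12$.

A more careful choice of moment removes the factor two from the spectral norm term.

**Theorem B.** *Let $X$ be a random $m$-column subdictionary of a dictionary $\Phi$, where $m\ge2$ and $\mu>0$. For all $t>0$,*
$$\mathbb P\Big\{\|X^*X-I\|\ge\frac mN\|\Phi\|^2+t\Big\}\le m\exp\Big(-\frac{t^2}{16\mu^2m}\Big).$$
*Moreover,*
$$\mathbb E\|X^*X-I\|\le\frac mN\|\Phi\|^2+4\sqrt{\mu^2m\log(em)} .$$

The coefficient of $m\|\Phi\|^2/N$ cannot be reduced below one. If all columns of $\Phi$ coincide, this term equals $m$, while $\|X^*X-I\|=m-1$ and the coherence term is $o(m)$.

### 2.3. Results for pairs of orthonormal bases

The method also applies when part of the subdictionary is fixed.

**Theorem C.** *Let $\Phi=[\Phi_1\ \ \Phi_2]$, where both blocks are $d\times d$ unitary matrices. Let $X$ contain a fixed set $\Omega$ of columns from $\Phi_1$ and a random set $T$ of columns, of prescribed size, from $\Phi_2$. Assume that $m=\min\{|\Omega|,|T|\}\ge1$. For all $t>0$,*
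$$\mathbb P\Big\{\|X^*X-I\|\ge\sqrt{|T|/d}+t\Big\}\le2m\exp\Big(-\frac{t^2}{4\mu^2|\Omega|}\Big).$$
*Moreover,*
$$\mathbb E\|X^*X-I\|\le\sqrt{|T|/d}+2\sqrt{\mu^2|\Omega|\log(2em)} .$$

We check below that Theorems B and C imply the other three lettered theorems of [Tro08a].

## 3. RELATED WORK

### 3.1. Earlier proofs

Tropp's proof begins with a decoupling theorem for samples of fixed size, adapted from Bourgain and Tzafriri [BT87]. It then applies a bound for random column submatrices twice. That bound, which follows Rudelson and Vershynin [Rud99, RV07], requires symmetrization for sampling without replacement and the noncommutative Khintchine inequality. See [Tro08b] for related estimates.

Chrétien and Darses [CD12] found a shorter route. They pass to independent selectors, decouple the tail probability, and apply the matrix Chernoff inequality [Tro12] three times. Ruetz and Schnass [RS21] extend this scheme to nonuniform sampling. Schnass [Sch26] treats coherence-rejective sampling by means of decoupling and the matrix Freedman inequality.

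The tail bounds in these three papers carry a prefactor proportional to $N$, so they do not directly give the $\log m$ in Proposition 1. On the other hand, they use the actual column norms of $\Phi^*\Phi-I$, and they can be stronger when most inner products are much smaller than $\mu$. We do not recover that refinement.

All these proofs separate the choice of rows from the choice of columns and then invoke a matrix concentration theorem. Our proof needs neither step. We remove a row and a column together, and we remain in the fixed-size model throughout.

### 3.2. Sources of the method

Trace moments are a classical tool. Candès, Romberg, and Tao [CRT06] estimate them combinatorially for the Fourier–Dirac dictionary. Bourgain and Tzafriri [BT91] study them as polynomials in the sampling rate; see also [Tro08c]. Expanding a trace into words and bounding each word with Hölder's inequality is familiar from proofs of the noncommutative Khintchine inequality [Buc01]. Our words reduce to products of scalars.

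Sampling by successive deletions is also an established idea. It underlies the reverse martingale associated with a U-statistic. Dereziński and Warmuth [DW18] use it to prove matrix expectation formulas for volume sampling, and Ravichandran [Rav16] uses one-index deletions and characteristic polynomials to find principal submatrices of small norm. We have not found the trace recursion below, or its application to Proposition 1, in the literature.

## 4. THE TOOLBOX

### 4.1. Deletion

The central tool is a deterministic inequality, which we prove in Section 7.

**Lemma 2 (Deletion).** *Let $A$ be a $k\times k$ Hermitian matrix with $k\ge2$, and let $A^{(j)}$ be the matrix obtained by deleting row $j$ and column $j$.*

*(a) If $A$ has a zero diagonal and each column has squared $\ell_2$ norm at most $b$, then*
$$\frac1k\sum_{j=1}^k\operatorname{tr}(A^{(j)})^{2p}\le\Big(1-\frac{2p}k\Big)\operatorname{tr}A^{2p}+\frac1k\sum_{r=2}^p\binom{2p}r b^{r-1}\operatorname{tr}A^{2(p-r+1)} .$$

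*(b) If $A$ is positive semidefinite and each diagonal entry is at most $b$, then*
$$\frac1k\sum_{j=1}^k\operatorname{tr}(A^{(j)})^{p}\le\Big(1-\frac pk\Big)\operatorname{tr}A^{p}+\frac1k\sum_{r=2}^p\binom pr b^{r-1}\operatorname{tr}A^{p-r+1} .$$

### 4.2. From moments to tails

The second tool is a routine optimization of Markov's inequality. Theorem A does not need it.

**Lemma 3.** *Let $K\ge1$, $a\ge0$, and $\sigma>0$. Suppose that a random variable $Z\ge0$ satisfies $\mathbb EZ^{2p}\le K(a^2+p\sigma^2)^p$ for every $p$. Then, for $t>0$,*
$$\mathbb P\{Z\ge a+t\}\le2Ke^{-t^2/(4\sigma^2)}\qquad\text{and}\qquad\mathbb EZ\le a+2\sigma\sqrt{\log(2eK)} .$$

*Proof.* Set $u=a+t$, and define
$$y=\frac{u^2-a^2}{2\sigma^2},\qquad\theta=\frac{a^2+y\sigma^2}{u^2}=\frac{u^2+a^2}{2u^2}\in[\tfrac12,1).$$
Markov's inequality with exponent $2\lfloor y\rfloor$ gives
$$\mathbb P\{Z\ge u\}\le K\theta^{\lfloor y\rfloor}\le2K\theta^y\le2Ke^{-y(1-\theta)},$$
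where the first step is trivial if $y<1$. Since $u^2-a^2\ge tu$, we have $y(1-\theta)=(u^2-a^2)^2/(4\sigma^2u^2)\ge t^2/(4\sigma^2)$. The expectation bound follows from
$$\mathbb E(Z-a)_+^2\le\int_0^\infty\min\{1,2Ke^{-v/(4\sigma^2)}\}\,dv=4\sigma^2\log(2eK).\qquad\square$$

## 5. INCOHERENT DICTIONARIES

### 5.1. Moment bounds

**Theorem 4.** *Let $H$ be an $N\times N$ Hermitian matrix with a zero diagonal and entries of magnitude at most $\mu$, where $\mu>0$. Let $H_k$ be a random $k\times k$ principal submatrix. For all $1\le k\le N$ and all $p$,*
$$\mathbb E\operatorname{tr}H_k^{2p}\le\mu^2k^2\Big(\frac{k^2}{N^2}\|H\|^2+4p\mu^2k\Big)^{p-1}.$$

*Proof.* Write $x_p(k)$ for the quantity in parentheses and $f_p(k)$ for the entire right-hand side. We use downward induction on $k$, for all $p$ at once.

Begin with the crude estimate
$$\operatorname{tr}H_k^{2p}\le\|H_k\|_{\mathrm F}^2\,\|H_k\|^{2p-2}\le\mu^2k^2\|H_k\|^{2p-2}.$$
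It settles the case $p=1$. It settles the base case $k=N$ because $\|H\|^2\le x_p(N)$. It also settles the case $k\le2p$, where $\|H_k\|^2\le\mu^2k^2\le x_p(k)$.

Assume the theorem for size $k$. In proving it for size $k-1$, we may therefore suppose that $p\ge2$ and $k>2p$. Abbreviate $x=x_p(k)$. For $1\le q\le p$, we have $x_q(k)\le x$, so the induction hypothesis yields
$$\mathbb E\operatorname{tr}H_k^{2q}\le f_p(k)\,x^{q-p}.$$
Deleting a uniformly random index from $H_k$ produces a matrix distributed as $H_{k-1}$. Apply Lemma 2(a) with $b=\mu^2k$, and take expectations. All coefficients are nonnegative, so
$$\mathbb E\operatorname{tr}H_{k-1}^{2p}\le f_p(k)\bigg[1-\frac{2p}k+\frac{\mu^2}x\sum_{r=2}^p\binom{2p}r\Big(\frac{\mu^2k}x\Big)^{r-2}\bigg].\tag{5.1}$$
Since $\mu^2k/x\le1/(4p)$, each term of the sum is at most one sixth of its predecessor. The sum is thus at most $\frac65\binom{2p}2\le4p(p-1)$.

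Now regard $x_p$ and $f_p$ as polynomials in a real variable. From $x_p'(k)=2x/k-4p\mu^2$, we obtain
$$\frac{f_p'(k)}{f_p(k)}=\frac{2p}k-\frac{4p(p-1)\mu^2}x .$$
Hence (5.1) gives
$$\mathbb E\operatorname{tr}H_{k-1}^{2p}\le f_p(k)-f_p'(k)\le f_p(k-1).$$
The last inequality holds because $f_p$ has nonnegative coefficients and is therefore convex on $[0,\infty)$. $\square$

Apply the theorem to the hollow Gram matrix $H=\Phi^*\Phi-I$, for which $H_m$ is distributed as $X^*X-I$. The eigenvalues of $H$ lie in $[-1,\|\Phi\|^2-1]$, and $\|\Phi\|\ge1$, so $\|H\|\le\|\Phi\|^2$. Since $\mu^2m^2\le\frac m2x_p(m)$, we reach
$$\mathbb E\|X^*X-I\|^{2p}\le\frac m2\big(a^2+4p\mu^2m\big)^p\qquad\text{where}\quad a=\frac mN\|\Phi\|^2.\tag{5.2}$$

### 5.2. Results

*Proof of Theorem A.* If $m=1$ or $\mu=0$, then $X^*X=I$ and there is nothing to prove. Otherwise, choose $p=\lceil s\log_2m\rceil\le2s\log_2m\le3s\log m$. The hypothesis ensures that
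$$2\sqrt{a^2+4p\mu^2m}\le2a+4\sqrt{3\mu^2ms\log m}\le\delta .$$
By (5.2) and Markov's inequality,
$$\mathbb P\{\|X^*X-I\|\ge\delta\}\le m\,4^{-p}\le m^{1-2s}\le m^{-s}.\qquad\square$$

*Proof of Theorem B.* Combine (5.2) with Lemma 3, taking $K=m/2$ and $\sigma^2=4\mu^2m$. $\square$

Finally, suppose that $\Phi$ is a unit-norm tight frame, meaning that $\Phi\Phi^*=(N/d)I$, and that $N\ge2d$. Then $\mu^2N^2\ge\|H\|_{\mathrm F}^2=N^2/d-N$, so $\mu^2\ge1/(2d)$. If $\mu^2m\le1$, it follows that $a=m/d\le2\sqrt{\mu^2m}$. For $m\ge2$, Theorem B now gives
$$\mathbb E\|X^*X-I\|\le8\sqrt{\mu^2m\log(m+1)}$$
whenever the right-hand side is less than one. The case $m=1$ is trivial. This is [Tro08a, Thm. A].

## 6. PAIRS OF ORTHONORMAL BASES

### 6.1. Moment bounds

Adopt the hypotheses of Theorem C. Let $B$ consist of the rows of $\Phi_1^*\Phi_2$ indexed by $\Omega$. These rows are orthonormal, so $G=B^*B$ is an orthogonal projector with trace $|\Omega|$. Its diagonal entries are at most $b=\mu^2|\Omega|$. In particular, $|\Omega|/d\le b$.

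The matrix $X^*X-I$ has zero diagonal blocks, and its upper off-diagonal block consists of the columns of $B$ indexed by $T$. Thus $\|X^*X-I\|^2$ is distributed as $\|G_{|T|}\|$, where $G_k$ denotes a random $k\times k$ principal submatrix of $G$. We claim that
$$\mathbb E\operatorname{tr}G_k^p\le h_p(k):=\frac{|\Omega|k}d\Big(\frac kd+pb\Big)^{p-1}.\tag{6.1}$$

The induction is the same as before. We have $\operatorname{tr}G_k^p\le\|G_k\|^{p-1}\operatorname{tr}G_k$ and $\mathbb E\operatorname{tr}G_k=|\Omega|k/d$. Since $\|G_k\|\le\min\{1,kb\}$, the claim holds when $p=1$, when $k=d$, and when $k\le p$.

Assume the claim for size $k$ and all exponents. Suppose that $k>p\ge2$, and put $x=k/d+pb$. Lemma 2(b) yields
$$\mathbb E\operatorname{tr}G_{k-1}^p\le h_p(k)\bigg[1-\frac pk+\frac b{kx}\sum_{r=2}^p\binom pr\Big(\frac bx\Big)^{r-2}\bigg].$$
Because $b/x\le1/p$, each term of the sum is at most one third of its predecessor, and the sum is at most $p(p-1)$. Meanwhile,
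$$\frac{h_p'(k)}{h_p(k)}=\frac pk-\frac{p(p-1)b}{kx}.$$
By convexity, $\mathbb E\operatorname{tr}G_{k-1}^p\le h_p(k)-h_p'(k)\le h_p(k-1)$. This establishes (6.1).

### 6.2. Results

*Proof of Theorem C.* The prefactor $|\Omega||T|/d$ is at most $|T|b$, and it equals $|\Omega|\cdot|T|/d$. It is therefore at most $m(|T|/d+pb)$, and (6.1) implies
$$\mathbb E\|X^*X-I\|^{2p}\le m\big(|T|/d+pb\big)^p.$$
Apply Lemma 3 with $K=m$, $a=\sqrt{|T|/d}$, and $\sigma^2=b$. $\square$

The expectation bound contains [Tro08a, Thm. C], because $\log(2em)\le3\log(m+1)$.

To recover [Tro08a, Thm. D], let $d\ge3$ and $s\ge1$, and select $t=\sqrt{12\mu^2|\Omega|s\log d}$. The failure probability is at most $2md^{-3s}\le d^{-s}$. Since $1/d\le\mu^2$, the Cauchy–Schwarz inequality gives
$$\sqrt{|T|/d}+t\le\sqrt{13\mu^2(|\Omega|+|T|)\,s\log d}.$$
We conclude that
$$|\Omega|+|T|\le\frac{\mu^{-2}}{52\,s\log d}\quad\Longrightarrow\quad\mathbb P\{\|X^*X-I\|\ge0.5\}\le d^{-s}.$$
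The constant $1/52$ replaces the value $0.004212$ obtained there.

## 7. DELETING A ROW AND A COLUMN

It remains to prove Lemma 2. We use one consequence of Hölder's inequality. If $Z\ge0$ is a random variable and $c_1,\dots,c_r$ are nonnegative integers with sum $c$, then
$$\prod_{i=1}^r\mathbb EZ^{c_i}\le\mathbb EZ^c.\tag{7.1}$$
Indeed, each factor is at most $(\mathbb EZ^c)^{c_i/c}$ when $c>0$, and the case $c=0$ is trivial.

*Proof of Lemma 2.* Fix $j$, and let $P$ be the projector onto the $j$th coordinate. For $n\ge1$, write $g_n=(A^n)_{jj}$. By the spectral theorem,
$$g_n=\sum_iw_i\lambda_i^n,$$
where $\lambda_i$ are the eigenvalues of $A$ and the weights $w_i$ are nonnegative. Note also that summing $g_n$ over $j$ gives $\operatorname{tr}A^n$.

Cyclicity of the trace shows that
$$\operatorname{tr}(A^{(j)})^n=\operatorname{tr}\big((I-P)A(I-P)\big)^n=\operatorname{tr}(A-AP)^n.$$
Expand the last power. There are $\binom nr$ words with exactly $r$ factors $AP$. When $r\ge1$, each can be rotated into the form $A^{n_1}P\cdots A^{n_r}P$, with $n_i\ge1$ and $\sum_in_i=n$. Its trace is $g_{n_1}\cdots g_{n_r}$. Therefore,
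$$\operatorname{tr}(A^{(j)})^n=\operatorname{tr}A^n-n\,g_n+\sum_{r=2}^n(-1)^r\sum_{\text{words}}g_{n_1}\cdots g_{n_r}.\tag{7.2}$$

**(a)** Take $n=2p$. The diagonal is zero, so $g_1=0$. A word can contribute only when every $n_i\ge2$, which forces $r\le p$.

The number $g_2\le b$ is the squared norm of column $j$. If it vanishes, so do all the products. Otherwise, let $Z$ take the value $|\lambda_i|$ with probability $w_i\lambda_i^2/g_2$. For $\ell\ge2$, we have $|g_\ell|\le g_2\,\mathbb EZ^{\ell-2}$, with equality when $\ell$ is even. By (7.1),
$$|g_{n_1}\cdots g_{n_r}|\le g_2^r\,\mathbb EZ^{2p-2r}=g_2^{r-1}g_{2(p-r+1)}\le b^{r-1}g_{2(p-r+1)}.$$
Insert this bound into (7.2), and average over $j$.

**(b)** Take $n=p$. Now every $\lambda_i\ge0$, and $g_1\le b$. If $g_1$ vanishes, so do all the products. Otherwise, let $Z$ take the value $\lambda_i$ with probability $w_i\lambda_i/g_1$, so that $g_\ell=g_1\,\mathbb EZ^{\ell-1}$. By (7.1),
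$$0\le g_{n_1}\cdots g_{n_r}\le g_1^r\,\mathbb EZ^{p-r}\le b^{r-1}g_{p-r+1}.$$
Once again, insert the bound into (7.2) and average over $j$. $\square$
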